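\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\tran}{{\sf T}}
\newcommand{\eqdef}{\:\overset{\Delta}{=}\:}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Limits of Noise Cancellation in Private Graph Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In graph federated learning, $P\ge2$ servers with $K$ clients each exchange privatized messages, and the perturbations are designed to cancel in the network centroid, the average of the servers' models. We determine how much cancellation is possible. We allow every interactive protocol that uses no shared secret randomness and whose transcript satisfies client-level $\rho$-zero-concentrated differential privacy, $\rho\le1$. The risks are strongly convex on $\R^M$, with Lipschitz gradients that are bounded at the origin and have H\"older smoothness $s\ge1$. Let $r=\min\{1,M/(PK^2\rho)\}$ and $\tau=\min\{1,Mr\}$. For arbitrary data and $M\ge3$, a model common to all servers has minimax mean-square error of order $r$, whereas we show that the order for the centroid is $r^s+r\tau$. Cancellation therefore gains only a constant factor for Lipschitz gradients, and at best squares the error for smoother ones. For independent and identically distributed clients, fixed $K$ and $M\ge K+2$, the order is $1/P+r^s+r\tau^K$, so that for smooth risks each further client per server cancels one more order. We also find the network disagreement that cancellation requires, and give lower bounds for a final secure sum of bounded length with an arbitrary decoder.
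\end{abstract}

\section{Introduction}
Graph federated learning, introduced by Rizk and Sayed \cite{gfl}, replaces the single server of federated learning \cite{mcmahan} by a network of servers, each responsible for a cell of clients. Secure aggregation \cite{bonawitz} protects the traffic inside a cell. The traffic between servers is protected by the graph homomorphic perturbations of Vlaski and Sayed \cite{ghp}: a server adds noise to what it sends and compensates in what it keeps. The noise then drops out of the network centroid, although the servers share no secret. The simulations in \cite{gfl} suggest that the centroid is as accurate as it would be without privacy, even under heavy noise.

It has remained unclear how far this can be true. The analyses in \cite{gfl,ghp,pgfl,enforcing} give upper bounds for particular recursions, and these bounds are linear in the noise variance. The lower bounds for local and federated privacy \cite{djw,lowy,cai,auddy} concern estimators computed from the messages. They do not apply to the centroid, which also depends on what the servers keep. For example, the local means have the global mean as their centroid with no communication at all. Schemes such as \cite{decor} answer a different question, since they assume secret seeds shared between neighbours.

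In this work we find the minimax mean-square error (MSE) of the centroid, up to constant factors, over all protocols with a private transcript and no shared secrets. The setting is that of the abstract: strongly convex risks, gradient smoothness $s$, and concentrated privacy with $\rho\le1$. For arbitrary data and $M\ge3$ the order is $r^s+r\tau$, where $r$ and $\tau$ are the squared errors with which a gradient and a Hessian can be published. For independent and identically distributed (i.i.d.) clients, fixed $K$ and $M\ge K+2$, it is $1/P+r^s+r\tau^K$. Thus the cell size appears as an exponent. The reason is that a cell of $K$ clients can form products of $K$ independent estimates, but always misses one of $K+1$ subpopulations. To our knowledge, these are the first lower bounds for the centroid that hold for arbitrary protocols.

The closest earlier results concern private multiplication \cite{cadambe,hu}. There, noisy shares of scalar inputs are dealt to workers in one round, and the optimal error of a linear decoder is a product of estimation errors. We meet a similar product, but with unlimited interaction, arbitrary local computation, and high-dimensional risks. Our algorithms adapt one-step and higher-order bias corrections \cite{robins}; the optimality of one-step corrections in a non-private model is studied in \cite{bkw}. Our lower bounds adapt the cube argument of number-on-the-forehead communication complexity \cite{bns}, the copy construction of \cite{zy}, and a counting idea for simultaneous messages \cite{bgkl}. The passage between Fisher and mutual information follows ideas in \cite{barnes,aras}.

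Section III gives the algorithms and the theorems. Section IV describes what a private transcript leaves unknown, and the appendices derive the lower bounds from it.

\section{Problem Set Up}
There are $P\ge2$ servers on a connected graph. Client $k\in\{1,\dots,K\}$ of server $p$ has a risk $J_{p,k}:\R^M\to\R$. We study two settings. In the \emph{empirical setting}, which is that of \cite{gfl}, the risks are arbitrary and the target is
\begin{equation}
w^o\eqdef\argmin_{w}\frac1{PK}\sum_{p=1}^P\sum_{k=1}^KJ_{p,k}(w).
\end{equation}
In the \emph{sampled setting}, the risks are drawn i.i.d.\ from an unknown distribution, and $w^o$ minimizes their expectation.

\begin{definition}[Protocol]
Let $U_p$ consist of the risks in cell $p$ and the coins of server $p$. The coins are independent across servers and independent of the risks. A protocol is a finite sequence of messages. The sender of each message is determined by the earlier messages, and its content is a measurable function of those messages and the sender's $U_p$. The transcript $T$ lists all messages. Server $p$ outputs $w_p=w_p(U_p,T)\in\R^M$, and the centroid is $w_c\eqdef\frac1P\sum_pw_p$. \qed
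\end{definition}

\begin{definition}[$\rho$-Privacy \cite{bun}]
A protocol is $\rho$-private if, for any two data sets that differ in one client's risk, the R\'enyi divergence of every order $a>1$ between the laws of $T$ is at most $a\rho$. \qed
\end{definition}

Graph homomorphic perturbations give protocols in this sense. The model does not restrict what happens inside a cell. It also lets every server read every message, which can be arranged on any connected graph by forwarding. Hence our upper and lower bounds hold for every connected graph.

We use the following facts from \cite{bun}. Adding $\mathcal N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta$ costs $\Delta^2/(2\sigma^2)$, and costs add under adaptive composition. Changing $m$ clients changes the law of $T$ by at most $m^2\rho$ in Kullback--Leibler (KL) divergence. Finally, $\epsilon$-differential privacy implies $(\epsilon^2/2)$-privacy, so our lower bounds also cover pure privacy.

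\section{Performance Analysis}
\subsection{Modeling Conditions}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a multilinear map, $|\cdot|$ for the Frobenius norm, and $\|X\|_{L^k}=(\E\|X\|^k)^{1/k}$. Fix $0<\nu<\delta$, $B>0$ and $s\ge1$. Write $s=\ell+\alpha$ with $\ell$ an integer and $0<\alpha\le1$.

\begin{assumption}[Strong convexity]\label{a:cvx}
Each risk is $\nu$-strongly convex. Its gradient $g$ is $\delta$-Lipschitz, and $\|g(0)\|\le B$. \qed
\end{assumption}

\begin{assumption}[Smoothness of order $s$]\label{a:smooth}
If $s>1$, then $g$ is $\ell$ times differentiable, $\|\nabla^jg\|\le B$ for $2\le j\le\ell$, and
\begin{equation}
\|\nabla^\ell g(w)-\nabla^\ell g(w')\|\le B\|w-w'\|^\alpha.
\end{equation}
\qed
\end{assumption}

Thus $s=1$ means Lipschitz gradients, as in \cite{gfl}, and $s=2$ means Lipschitz Hessians. Both assumptions, and $0<\rho\le1$, are in force throughout. We put
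\begin{equation}
r\eqdef\min\Big\{1,\frac{M}{PK^2\rho}\Big\},\qquad\tau\eqdef\min\{1,Mr\},
\end{equation}
and we let $q=1$ in the empirical setting and $q=K$ in the sampled setting. The positive constants $c,C$, and those hidden in $\asymp$, depend only on $\nu,\delta,B,s,q$ and, in moment bounds, on the order $k$. In particular, they do not depend on $K$ in the empirical setting.

We shall use that a tensor of fixed order and side $M$ with independent standard Gaussian entries has $L^k$ operator norm at most $C\sqrt M$. This follows from the usual net argument \cite{vershynin}.

\subsection{Error Recursion}
The servers first publish a rough model and rough derivatives. They then correct the model without communicating. In this subsection $g$ is the gradient of the objective minimized by $w^o$. In the sampled setting, assume $P\ge3$ and form three disjoint groups of $n=\lfloor P/3\rfloor$ servers. In the empirical setting, each group is the whole network and $n=P$.

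\begin{lemma}[Public estimates]\label{l:pilot}
There is a $(2\rho/3)$-private protocol, using only the data of the first two groups, that publishes $\widehat w$ and $\widehat H_1,\dots,\widehat H_\ell$. All have norm at most $C$, and $\widehat H_1\succeq\nu I$. With $v=w^o-\widehat w$, $H_j=\nabla^jg(\widehat w)/j!$ and $E_j=H_j-\widehat H_j$, we have for each fixed $k$ and $1\le j\le\ell$,
\begin{equation}\label{e:pilot}
\|v\|_{L^k}^2\le Cr,\qquad\|E_j\|_{L^k}^2\le C\min\{1,M^jr\}.
\end{equation}
\end{lemma}
\begin{proof}
Every average of risks has its minimizer in the ball of radius $B/\nu$, where gradients are bounded by $C$. The first group runs $i_0$ steps of gradient descent with step size $1/\delta$, projected on this ball. A noiseless step contracts distances by $\omega=1-\nu/\delta$. At step $i$, each server publishes its cell's average gradient plus Gaussian noise of variance $C\omega^{-(i_0-i)}/(K^2\rho)$ per coordinate. The sensitivity is $C/K$, so the costs form a geometric series, whose sum is at most $\rho/3$ for a suitable constant. The $L^k$ distance of the last iterate $\widehat w$ from the group's minimizer is at most
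\[
C\omega^{i_0}+C\sum_{i\le i_0}\omega^{(i_0-i)/2}\sqrt{M/(nK^2\rho)},
\]
and also at most $C$. Choose $i_0$ with $\omega^{i_0}\le\sqrt r$. In the sampled setting, the distance from the group's minimizer to $w^o$ is at most $\nu^{-1}$ times the norm of the group's average gradient at $w^o$. This average of bounded, independent, centered vectors has $L^k$ norm at most $C/\sqrt n\le C\sqrt r$.

A client's $\nabla^jg(\widehat w)$ has Frobenius norm at most $CM^{j/2}$. So at total cost $\rho/3$, each server of the second group can publish its cell averages with noise of variance $CM^j/(K^2\rho)$ per entry. The averaged noise has squared $L^k$ operator norm at most $CM^{j+1}/(nK^2\rho)$. In the sampled setting, sampling adds at most $CM^j/n\le CM^jr$, even in Frobenius norm. Let $\widehat H_j$ be a nearest point to the resulting estimate of $H_j$, in operator norm, in the set $\{\nu I\preceq H\preceq\delta I\}$ if $j=1$ and $\{\|H\|\le B\}$ if $j\ge2$. This at most doubles the error and makes it bounded.
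\end{proof}

Let $s>1$ and put $E_0=H_0=g(\widehat w)$, so that $\|E_0\|\le\delta\|v\|$. We approximate $v$ by the recursion $v_0=0$, $v_{i+1}=\Psi(v_i)$, where
\begin{equation}\label{e:rec}
\Psi(u)\eqdef-\widehat H_1^{-1}\Big(E_0+E_1u+\sum_{j=2}^\ell(\widehat H_j+E_j)[u^{\otimes j}]\Big).
\end{equation}
Expanding \eqref{e:rec} writes $v_q$ as a sum of at most $C$ terms. Each term is multilinear in its factors $E_j$, with bounded public coefficients. Its \emph{degree} is the number of these factors.

\begin{lemma}[Error of the recursion]\label{l:rec}
Let $\bar v_q$ be the sum of the terms of $v_q$ of degree at most $q$. Then
\begin{equation}
\E\|\bar v_q-v\|^2\le C(r^s+r\tau^q).
\end{equation}
\end{lemma}
\begin{proof}
We have $\Psi(u)=u-\widehat H_1^{-1}\sum_{j=0}^\ell H_j[u^{\otimes j}]$ and $g(\widehat w+v)=0$. Taylor's theorem gives $\|\Psi(v)-v\|\le C\|v\|^s$. Since $\|v\|\le C$, induction gives $\|v_i\|\le C\|v\|$ for $i\le q$. On a ball of that radius, $\Psi$ has Lipschitz constant at most $C(\|E_1\|+\|v\|)\le C$. Hence
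\[
\|v_q-v\|\le C(\|E_1\|+\|v\|)^q\|v\|+C\|v\|^s.
\]
By \eqref{e:pilot}, H\"older's inequality and $r\le\tau$, this has mean square at most $C(r\tau^q+r^s)$.

Now take a term with $n_j$ factors $E_j$. It is a tree whose leaves are the factors $E_0$ and in which $E_j$ has $j$ children. Therefore $n_0\ge1+\sum_{j\ge1}(j-1)n_j$. Since $r^{j-1}\min\{1,M^jr\}\le\tau^j$, the term has mean square at most
\[
Cr^{n_0}\prod_{j\ge1}\min\{1,M^jr\}^{n_j}\le Cr\,\tau^{n_0+\dots+n_\ell-1}.
\]
For degrees above $q$ this is at most $Cr\tau^q$.
\end{proof}

\subsection{Minimax Convergence Results}
The infima below range over all $\rho$-private protocols.

\begin{theorem}[Centroid MSE for arbitrary data]\label{t:emp}
In the empirical setting, for all $K\ge1$ and $M\ge3$,
\begin{equation}
\inf\ \sup_{\text{\rm data sets}}\E\|w_c-w^o\|^2\asymp r^s+r\tau.
\end{equation}
\end{theorem}
\begin{proof}
If $s=1$, output $w_p=\widehat w$. Otherwise output
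\begin{equation}\label{e:newton}
w_p=\widehat w-\widehat H_1^{-1}\frac1K\sum_{k=1}^K\nabla J_{p,k}(\widehat w).
\end{equation}
Then $w_c=\widehat w+\bar v_1$, and Lemma \ref{l:rec} applies. The lower bound is proved in Appendix \ref{app:lower}.
\end{proof}

The model $\widehat w$ uses only independent perturbations. So for $s=1$, no form of cancellation improves on independent noise by more than a constant factor in the worst case. For $s\ge2$ and fixed $M$, the error falls from order $r$ to order $r^2$, and further smoothness or interaction does not help. The gain disappears when $M^2\ge PK^2\rho$.

\begin{theorem}[Centroid MSE for i.i.d.\ clients]\label{t:iid}
In the sampled setting, for $M\ge K+2$ and with constants that depend on $K$,
\begin{equation}
\inf\ \sup_{\text{\rm distributions}}\E\|w_c-w^o\|^2\asymp\frac1P+r^s+r\tau^K.
\end{equation}
\end{theorem}
\begin{proof}
If $P=2$ output $0$, and if $s=1$ output $\widehat w$. Otherwise each server $p$ of the third group evaluates every term of $\bar v_K$, replacing $H_j$ in the $k$th factor by the corresponding derivative of its $k$th client. Let $u_p$ be the sum of the results. The factors use distinct clients, all independent of $T$. Given $T$, the $u_p$ are therefore independent and bounded, with mean $\bar v_K$. These servers output $\widehat w+(P/n)u_p$, and the others output $\widehat w$. The MSE is at most $C/n+\E\|\bar v_K-v\|^2$, and Lemma \ref{l:rec} applies. The lower bound is proved in Appendix \ref{app:lower}.
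\end{proof}

Theorem \ref{t:iid} tells us when the private centroid attains the non-private order $1/P$ as $P\to\infty$ with $K$ fixed. For fixed $M$, this happens if and only if $\rho=\Omega(P^{-1+1/\min\{s,K+1\}})$. For fixed $\rho$, it happens if and only if
\begin{equation}
M=O\big(P^{\min\{1-1/s,\;K/(2K+1)\}}\big).
\end{equation}

The next result shows that a gain for the centroid forces the individual models apart.

\begin{theorem}[Necessary disagreement]\label{t:dis}
In the setting of Theorem \ref{t:emp}, there is $c>0$ such that every $\rho$-private protocol with worst-case centroid MSE at most $cr$ satisfies, on some data set,
\begin{equation}\label{e:dis}
\frac1P\sum_{p=1}^P\E\|w_p-w_c\|^2\ge c\min\Big\{1,\frac M{K^2\rho}\Big\}.
\end{equation}
The rate of Theorem \ref{t:emp} can be attained with disagreement of at most this order.
\end{theorem}
\begin{proof}
The lower bound is in Appendix \ref{app:dis}. The outputs \eqref{e:newton} are bounded, which suffices if $M\ge K^2\rho$. Otherwise we add one graph homomorphic step. Server $p$ publishes $w_p+z_p$, where $z_p$ is Gaussian with variance $C/(K^2\rho)$ per coordinate, at cost $\rho/3$. It then resets its model to $\frac1P\sum_m(w_m+z_m)-z_p$. The centroid is unchanged, and the disagreement is at most $CM/(K^2\rho)$.
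\end{proof}

In particular, a model common to all servers has minimax MSE of order $r$.

\subsection{Performance of Hybrid Schemes}
The centroid can be opened with a single network-wide secure aggregation. Given $T$, the average of \eqref{e:newton} has sensitivity $C/(PK)$. Let each server add Gaussian noise of variance $C/(PK^2\rho)$ before an ideal secure average. Then $T$ and the average are jointly $2\rho$-private, and the added error is $CM/(P^2K^2\rho)$, the order attained by a trusted curator \cite{bst}. By Theorem \ref{t:emp}, the total error has that order if $s\ge2$ and $K^2\rho\ge M^2$.

One may hope to do better by decoding the sum nonlinearly. In a \emph{$b$-bit hybrid scheme}, the servers run a $\rho$-private protocol. Each then submits a function of $(U_p,T)$ with values in a fixed abelian group of order at most $2^b$. The estimate of $w^o$ is any function of $T$ and the sum of the submissions. No privacy is required of the sum.

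\begin{theorem}[One secure sum with any decoder]\label{t:hyb}
Even for quadratic risks, the worst-case MSE of a $b$-bit hybrid scheme is at least
\begin{enumerate}
\item[(i)] $c\,r\tau$ in the empirical setting, if $M\ge3$ and $b\le M^2$;
\item[(ii)] $c\,N^{-K(2K+1)}r\tau^K$ in the sampled setting, if $b\le NM$ for an integer $N\ge1$ with $M\ge2(K+2)N^{K+1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:hyb}.
\end{proof}

Thus the term $r\tau^q$ is not peculiar to averaging. In sufficiently high dimension, it persists up to polylogarithmic factors for any secure sum of $M$ numbers with polylogarithmically many bits each.

\section{Privacy Analysis}\label{s:priv}
We now construct random data about which every private transcript is uninformative. We use the standard \emph{product property} of protocols. Divide the servers into sets, and attach any auxiliary variables to the $U_p$ of each set. If these collections are independent given a variable $W$, they remain independent given $(W,T)$. Indeed, given the past, each message is a function of a single collection, so conditioning on it preserves a product law.

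Let $d=\lfloor M/(q+2)\rfloor\asymp M$. There are $q+1$ \emph{types} $j=0,\dots,q$. Each type has a space, either $\R^d$ or $\R^{d\times d}$, of dimension $D_j$. It also has a budget $\beta_j\ge1$ and a multiplicity $m_j$. Let the $\theta_j$ be independent standard Gaussian elements of these spaces. A \emph{draw} of type $j$ is
\begin{equation}
x=\eta_j\theta_j+G,\qquad\eta_j^2=\min\{1,\beta_j/(Pm_j^2\rho)\},
\end{equation}
with a fresh standard Gaussian $G$. Risks $J_a$, specified in Appendix \ref{app:lower}, are indexed by $a=(a_0,\dots,a_q)$. For a large constant $L$, a client holding the draw $x$ of type $j$ has
\begin{equation}
a_j=\frac{x}{L\sqrt d}\,\mathbf 1\{\|x\|\le L\sqrt d\},\qquad a_i=0\quad(i\ne j).
\end{equation}

In the \emph{empirical setting}, let $m_j=\min\{K,\lfloor\sqrt{\beta_j/\rho}\rfloor\}\ge1$. Form two disjoint groups of $n=\lfloor P/2\rfloor$ servers. Each server of group $j\in\{0,1\}$ receives one draw of type $j$, held by $m_j$ of its clients. All other clients have $a=0$. Let $Y_j$ be the average of the $n$ draws of type $j$, divided by $\bar\eta_j=(\eta_j^2+1/n)^{1/2}$.

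In the \emph{sampled setting}, let $m_j=K$ and $Y_j=\theta_j$. Each client receives an independent uniform type and its own draw of that type. We append the list of types to $T$.

In both cases the $Y_j$ are independent standard Gaussians. We write $Y_{-j}$ for all of them except $Y_j$. Let $\bar a$ be the mean of $a$ over the clients in the empirical setting, and its expectation given $\theta$ in the sampled setting.

\begin{lemma}[What the transcript leaves unknown]\label{l:info}
For every $\rho$-private protocol:
\begin{enumerate}
\item[(a)] $I(Y_j;T\mid Y_{-j})\le C\beta_j$, where $C$ does not depend on $L$ or on the family $J_a$.
\item[(b)] $T$ determines a partition of the servers into classes $0,\dots,q$ with the following property. Given $(Y,T)$, the collections $(U_p)$ of different classes are independent, and the law of class $j$ depends only on $(Y_{-j},T)$.
\item[(c)] $\bar a_j=(\sigma_j/L)(Y_j/\sqrt d+\xi_j)$, where $\sigma_j$ is deterministic and
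\[
c\min\{1,\beta_j/(PK^2\rho)\}\le\sigma_j^2\le1.
\]
The pairs $(Y_j,\xi_j)$ are independent, and $\|\xi_j\|_{L^2}\le\epsilon_L$, where $\epsilon_L$ depends only on $L$ and tends to $0$ as $L\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $j$. Let $W$ consist of $\theta_{-j}$, the types, and all draws of the other types. It is independent of $Y_j$ and determines $Y_{-j}$, so it suffices to bound $I(Y_j;T\mid W)$. We condition on $W$ throughout.

Suppose server $p$ has $k_p$ draws of type $j$. Let $\mathbf G_p$ list their noises, and let $G_p$ be the sum of these noises. Changing $\mathbf G_p$ affects at most $m_j$ clients. Group privacy and convexity of the KL divergence give
\begin{equation}\label{e:gamma}
I(\mathbf G_p;T\mid\theta_j)\le\gamma\eqdef m_j^2\rho.
\end{equation}
A law with mean $\mu$ has divergence at least $|\mu|^2/2$ from the standard Gaussian. Hence $S_p=\E[G_p\mid\theta_j,T]$ satisfies $\E|S_p|^2\le2k_p\gamma$. By the product property, $\E\langle S_p,S_{p'}\rangle=\E\langle G_p,G_{p'}\rangle=0$ for $p\ne p'$. So $S=\sum_pS_p$ satisfies
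\begin{equation}\label{e:score}
\eta_j^2\,\E|S|^2\le2\eta_j^2\gamma\sum_pk_p\le2q\beta_j.
\end{equation}
Privacy makes all transcript laws mutually absolutely continuous. The likelihood of $T$ given $\theta_j$ is then a Gaussian convolution, and its logarithmic gradient is $\eta_jS$. The Gaussian logarithmic Sobolev inequality \cite{gross} bounds the divergence of a law with relative density $\varphi$ by $\frac12\E|\nabla\log\varphi|^2$, the expectation being under that law. Applied to the posterior of $\theta_j$, it gives $I(\theta_j;T)\le q\beta_j$. This settles the sampled setting.

In the empirical setting we add $I(Y_j;T\mid\theta_j)$. The Shannon--Stam inequality \cite{dct} states that $h(n^{-1/2}\sum X_p)\ge\frac1n\sum h(X_p)$ for $n$ independent vectors, where $h$ is differential entropy. Apply it to the $G_p$ given $(\theta_j,T)$. With \eqref{e:gamma}, it gives $I(Y_j;T\mid\theta_j)\le\gamma\le\beta_j$.

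(b) In the empirical setting, let class $1$ be group $0$, and let class $0$ contain the other servers. Attach $Y_0$ to the former and $Y_1$ to the latter, and use the product property. In the sampled setting, a cell has $K$ clients and there are $K+1$ types. Put $p$ in class $j$ if $j$ is the first type absent from its cell. Given $\theta$ and the types, all $U_p$ are independent. Given $\theta_{-j}$ and the types, class $j$ is independent of the other servers together with $\theta_j$. Both statements survive conditioning on $T$.

(c) Let $\psi(x)=x\mathbf 1\{\|x\|>L\sqrt d\}$ and $x_t=t\eta_j\theta_j+G$. Since $\E\psi(G)=0$, differentiating the Gaussian density gives
\[
\E[\psi(x_1)\mid\theta_j]=\eta_j\int_0^1\E[\psi(x_t)\langle G,\theta_j\rangle\mid\theta_j]\,dt.
\]
The entries of $x_t$ are independent centered Gaussians with a common variance at most $2$. Thus $\mathbb P(\|x_t\|>L\sqrt d)\le e^{-cL^2d}$ for large $L$ \cite{vershynin}. H\"older's inequality gives $\E|\psi(x_1)|^2\le\epsilon_L^2$ and $\E|\E[\psi(x_1)\mid\theta_j]|^2\le\epsilon_L^2\eta_j^2$, with $\epsilon_L=\sup_dCd^2e^{-cL^2d}$. In the sampled setting, take $\sigma_j=\eta_j/(K+1)$. In the empirical setting, the average of $\psi$ over the $n$ draws has mean square at most $\epsilon_L^2\bar\eta_j^2$, and we take $\sigma_j=nm_j\bar\eta_j/(PK)$. The lower bound on $\sigma_j$ is immediate if $m_j=K$. Otherwise it follows from $m_j^2\ge\beta_j/(4\rho)$ and $\bar\eta_j^2\ge1/P$.
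\end{proof}

By part (b), the conditional mean of the centroid is a sum of functions that each miss one $Y_j$. Such sums cannot approximate the following multilinear maps.

\begin{lemma}[Products that cannot be cancelled]\label{l:cyl}
There is a multilinear map $\Xi:(\R^d)^{q+1}\to\R^d$ with $\|\Xi\|\le C$ for which the following holds. Let $f$ be one of
\begin{align}
f(Y)&=d^{-(q+1)/2}\,Y_q\cdots Y_1Y_0,\label{e:chain}\\
f(Y)&=d^{-(q+1)/2}\,\Xi(Y_0,\dots,Y_q).\label{e:tensor}
\end{align}
In \eqref{e:chain}, $Y_0$ is a vector and the others are matrices. In \eqref{e:tensor}, all are vectors. If $T$ is any random variable with $I(Y_j;T\mid Y_{-j})\le C_0D_j$ for all $j$, then for all measurable $\phi_j$,
\begin{equation}\label{e:cyl}
\E\Big\|f(Y)-\sum_{j=0}^q\phi_j(Y_{-j},T)\Big\|^2\ge c(C_0,q)>0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:cyl}.
\end{proof}

\section{Conclusion}
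For strongly convex risks and concentrated privacy, we have determined the order of accuracy that noise cancellation can give the centroid without shared secrets. Smoothness limits the gain through $r^s$. The data within a cell limit it through $r\tau^q$, with $q=1$ for arbitrary clients and $q=K$ for i.i.d.\ clients. We have not tracked the dependence on $K$ of the constants in the sampled setting. Our algorithms are not purely private, and our lower bounds do not cover general approximate differential privacy.

\appendices
\section{Proof of Lemma \ref{l:cyl}}\label{app:cyl}
Let $\D(X\mid W)$ be the expected KL divergence of the law of $X$ given $W$ from the standard Gaussian law. It obeys the chain rule, and
\begin{equation}\label{e:D}
\D(X\mid W,W')=\D(X\mid W)+I(X;W'\mid W).
\end{equation}
We use the Donsker--Varadhan inequality: for a standard Gaussian $G$,
\begin{equation}\label{e:dv}
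\E\varphi(X)\le\D(X)+\log\E e^{\varphi(G)}.
\end{equation}
Also, for integers $l\ge d/2$, Stirling's formula gives
\begin{equation}\label{e:chi}
\E(\chi_l^2/d)^{-d/8}=(d/2)^{d/8}\frac{\Gamma(l/2-d/8)}{\Gamma(l/2)}\le C^d.
\end{equation}

\begin{lemma}[Copies]\label{l:copy}
For integers $N_0,\dots,N_q\ge1$, one can couple $T$ with arrays $Z_j=(Y_j^1,\dots,Y_j^{N_j})$ so that every corner $(Y_0^{i_0},\dots,Y_q^{i_q},T)$ has the law of $(Y,T)$, and
\begin{equation}
\D(Z_0,\dots,Z_q\mid T)\le\sum_{j=0}^q\Big(\prod_{i\ge j}N_i\Big)I(Y_j;T\mid Y_{-j}).
\end{equation}
\end{lemma}
\begin{proof}
For $i=q,q-1,\dots,0$ in turn, replace $Y_i$ by $N_i$ independent samples from its conditional law given all other current variables. This preserves the law of every corner.

Consider step $i$ and an index $j<i$. Let $W$ be all current variables except $Y_i$ and $Y_j$. The copies are independent given $(Y_j,W)$, so $I(Y_j;Z_i\mid W)\le N_iI(Y_j;Y_i\mid W)$. By \eqref{e:D},
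\[
\D(Y_j\mid W,Z_i)\le N_i\,\D(Y_j\mid W,Y_i).
\]
Initially $\D(Y_j\mid Y_{-j},T)=I(Y_j;T\mid Y_{-j})$. Hence, just after step $j$,
\begin{align*}
\D(Z_j\mid Z_{>j},T)&\le\D(Z_j\mid Y_{<j},Z_{>j},T)\\
&\le\Big(\prod_{i\ge j}N_i\Big)I(Y_j;T\mid Y_{-j}).
\end{align*}
Later steps do not change the law of $(Z_{\ge j},T)$. Sum over $j$ by the chain rule.
\end{proof}

\begin{lemma}[Volumes]\label{l:vol}
Let $R,N\ge1$ be integers with $RN^q\le(d+1)/2$. Suppose that $V\in\R^{d\times R}$ and $X_j^i\in\R^{d\times d}$, for $1\le j\le q$ and $1\le i\le N$, have joint divergence at most $C_1dR$ from the standard Gaussian law. Put $F_0=V/\sqrt d$ and
\[
F_j=[X_j^1F_{j-1},\dots,X_j^NF_{j-1}]/\sqrt d.
\]
Then $\E\log\det(F_j^\tran F_j)\ge-C(C_1,q)\,RN^j$ for $0\le j\le q$.
\end{lemma}
\begin{proof}
Write $F_{j-1}=OA$, where $O$ has orthonormal columns and $A=(F_{j-1}^\tran F_{j-1})^{1/2}$. Then
\begin{equation}\label{e:polar}
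\sqrt d\,F_j=[X_j^1O,\dots,X_j^NO]\,\mathrm{diag}(A,\dots,A).
\end{equation}
Under the standard Gaussian law, the bracket is a standard Gaussian matrix independent of the earlier levels. By Gram--Schmidt,
\[
\det(F_j^\tran F_j)^{1/N^j}=\prod_{i=0}^jQ_i^{1/N^i},
\]
where the $Q_i$ are independent, and $Q_i$ is a product of $RN^i$ independent variables $\chi_l^2/d$ with $l\ge d/2$. By \eqref{e:chi} and Jensen's inequality, the moment of order $-d/8$ of this product is at most $C^{dR}$. Apply \eqref{e:dv} with $\varphi=-\frac d{8N^j}\log\det(F_j^\tran F_j)$.
\end{proof}

We now prove Lemma \ref{l:cyl}. Let $\mathcal E$ be the left side of \eqref{e:cyl}. In the coupling of Lemma \ref{l:copy}, select two copies of each $Y_j$, and let $\Delta_j$ be their difference divided by $\sqrt2$. The alternating sum over the $2^{q+1}$ selected corners annihilates every $\phi_j$ and turns $f$ into $2^{(q+1)/2}f(\Delta)$. Therefore
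\begin{equation}\label{e:cube}
\E\|f(\Delta)\|^2\le2^{q+1}\mathcal E.
\end{equation}
Normalized differences of disjoint pairs preserve the standard Gaussian law, so taking them does not increase $\D$.

For \eqref{e:chain}, let $R=\lceil d/2\rceil$, $N_0=2R$, and $N_j=2$ for $j\ge1$. The total divergence is at most $CdR$. Split the copies of $Y_0$ into $R$ pairs, and let their normalized differences be the columns of $V$. Lemma \ref{l:vol}, with $N=1$ and $X_j^1=\Delta_j$, gives $\E\log\det(F_q^\tran F_q)\ge-CR$. Since $\det(F_q^\tran F_q)\le(|F_q|^2/R)^R$, Jensen's inequality gives $\E|F_q|^2/R\ge c$. Every column of $F_q$ obeys \eqref{e:cube}, so $\mathcal E\ge c$.

For \eqref{e:tensor}, first draw $\Xi$ with independent $\mathcal N(0,1/d)$ entries. Then $\E\|\Xi\|\le C$. For an independent standard Gaussian $G$, the variable $\|f(G)\|^2$ is a product of $q+2$ independent variables $\chi_d^2/d$. By \eqref{e:chi} and Markov's inequality, some fixed $\Xi$ has both $\|\Xi\|\le C$ and $\E\|f(G)\|^{-d/4}\le C^d$. Take every $N_j=2$, so that $\D(\Delta)\le Cd$. Then \eqref{e:dv} gives $\E\log\|f(\Delta)\|\ge-C$. Jensen's inequality and \eqref{e:cube} give $\mathcal E\ge c$. \qed

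\section{Lower Bounds in Theorems \ref{t:emp} and \ref{t:iid}}\label{app:lower}
Use the random data of Section \ref{s:priv} with $\beta_j=D_j$. Let $\lambda=(\nu+\delta)/2$, and let $w^{(0)},\dots,w^{(q+1)}$ be disjoint blocks of $d$ coordinates of $w$. We give two families $J_a$ with a small parameter $\kappa>0$. Both are affine in $a$, so $w^o$ minimizes $J_{\bar a}$. In each, we show that one block of $w^o$ equals
\begin{equation}\label{e:embed}
\Lambda\,(f(Y)+\zeta),
\end{equation}
where $\Lambda$ is deterministic and $\|\zeta\|_{L^2}$ can be made smaller than any given constant by choosing first $L$ and then $\kappa$.

\emph{Quadratic risks.} Let type $0$ be a vector and the other types matrices, and put
\begin{align}\label{e:quad}
\frac{J_a(w)}\lambda={}&\frac12\|w\|^2-\kappa\langle a_0,w^{(0)}\rangle\notag\\
&-\kappa\sum_{j=1}^q\langle w^{(j)},a_jw^{(j-1)}\rangle.
\end{align}
Since $\|a_j\|\le1$, both assumptions hold for small $\kappa$. Expand the inverse Hessian of $J_{\bar a}$ in a Neumann series. Block $q$ of $w^o$ becomes a sum over walks from $0$ to $q$ on the path $0,1,\dots,q$. There are at most $2^l$ walks of length $l$, and each crosses every edge. The block is therefore
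\[
\kappa^{q+1}\Big(\bar a_q\cdots\bar a_1\bar a_0+O(\kappa)\prod_j\|\bar a_j\|\Big).
\]
Use Lemma \ref{l:info}(c), independence across $j$, and $\|Y_j\|_{L^2}\le C\sqrt d$. We obtain \eqref{e:embed} with $f$ from \eqref{e:chain}, $\Lambda=\prod_j(\kappa\sigma_j/L)$ and $\|\zeta\|_{L^2}\le C(\epsilon_L+\kappa)$. Once $L$ and $\kappa$ are fixed, $\Lambda^2\ge c\,r\tau^q$.

\emph{Risks of smoothness $s$.} Let all types be vectors, so that all $\sigma_j$ equal some $\sigma$ with $\sigma^2\ge cr$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The function
\[
\Phi(w)=\chi(\|w\|^2)\,\langle w^{(q+1)},\Xi(w^{(0)},\dots,w^{(q)})\rangle
\]
has derivatives of each fixed order bounded in operator norm, uniformly in $d$, and $\nabla\Phi(0)=0$. Let $t=\kappa\sigma\le1$, pad $a$ with zeros, and put
\begin{equation}
\frac{J_a(w)}\lambda=\frac12\|w\|^2-\kappa\langle a,w\rangle-\kappa t^{s+1}\Phi(w/t).
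\end{equation}
The $j$th derivative of the gradient of the last term has norm at most $C\kappa t^{s-j}$. Between $w$ and $w'$, the $\ell$th derivative changes by at most
\[
C\kappa t^\alpha\min\{1,\|w-w'\|/t\}\le C\kappa\|w-w'\|^\alpha.
\]
So both assumptions hold for small $\kappa$.

The vector $u=w^o/t$ solves $u=\bar a/\sigma+\kappa t^{s-1}\nabla\Phi(u)$, whence $\|u-\bar a/\sigma\|\le C\kappa$. Since block $q+1$ of $\bar a$ is zero, block $q+1$ of $w^o$ is
\[
\kappa t^s\big(\chi(\|\bar a/\sigma\|^2)\,\Xi(\bar a_0/\sigma,\dots,\bar a_q/\sigma)+O(\kappa)\big).
\]
By Lemma \ref{l:info}(c) and Markov's inequality, the cutoff differs from $1$ with probability at most $C/L^2$. Also $\|f(Y)\|_{L^4}\le C$ for $f$ from \eqref{e:tensor}. We obtain \eqref{e:embed} with $\Lambda=\kappa t^sL^{-q-1}$ and
\[
\|\zeta\|_{L^2}\le C(\epsilon_L+L^{-1/2}+\kappa L^{q+1}).
\]
Once $L$ and $\kappa$ are fixed, $\Lambda^2\ge c\,r^s$.

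\emph{Completion of the proof.} We may assume that the MSE is finite. Given $(Y,T)$, the sums of the outputs over the classes of Lemma \ref{l:info}(b) are independent and have a square-integrable total. So each is conditionally square integrable, and $\E[w_c\mid Y,T]$ is a sum of functions of $(Y_{-j},T)$. By Jensen's inequality and Lemmas \ref{l:info}(a) and \ref{l:cyl}, the relevant block of $w_c/\Lambda$ has $L^2$ distance at least some $c_1>0$ from $f(Y)$. The constant $c_1$ does not depend on $L$ or $\kappa$. Choose these so that $\|\zeta\|_{L^2}\le c_1/2$. The MSE averaged over the prior, and hence the worst-case MSE, is at least $c_1^2\Lambda^2/4$. The two families give $c\,r\tau^q$ and $c\,r^s$.

The term $1/P$ in Theorem \ref{t:iid} needs no privacy. Fix a unit vector $z$, and take the risks $\lambda(\frac12\|w\|^2\pm\kappa\langle z,w\rangle)$ with a random sign. Compare the two populations in which the plus sign has probability $\frac12\pm c/\sqrt{PK}$. For small $c$, the laws of the data are within total variation $1/2$, while the minimizers are at squared distance of order $1/(PK)$. Le Cam's two-point bound completes the proof. \qed

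\section{Lower Bound in Theorem \ref{t:dis}}\label{app:dis}
Use the empirical data of Section \ref{s:priv} with $\beta_0=d$, and the risks \eqref{e:quad} with $a_1$ replaced by zero. Drop the type index $0$, and restrict all models to block $0$. Then $w^o=\Lambda(Y/\sqrt d+\xi)$ with $\Lambda=\kappa\sigma/L$. Since $m^2\rho\le d$, we have $\eta^2\ge1/P$, so $\eta\le\bar\eta\le2\eta$. We may assume that all outputs are square integrable.

Let $\widetilde G_p=G_p-S_p$, with $G_p$ and $S_p$ as in Lemma \ref{l:info}, and let $\widetilde G=\sum_p\widetilde G_p$. By the product property, $\E\langle w_{p'},\widetilde G_p\rangle=0$ for $p'\ne p$. Hence
\begin{equation}\label{e:cov}
\frac1P\sum_p\E\langle w_p-w_c,\widetilde G_p\rangle=\Big(1-\frac1P\Big)\E\langle w_c,\widetilde G\rangle.
\end{equation}
For $p$ in group $0$, \eqref{e:gamma} and the Gaussian maximum-entropy bound give $e^{-2}d\le\E\|\widetilde G_p\|^2\le d$. For other servers $\widetilde G_p=0$. Therefore
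\[
\E\langle Y,\widetilde G\rangle=\frac1{n\bar\eta}\sum_p\E\|\widetilde G_p\|^2\ge cd/\eta.
\]

Gaussian regression shows that the conditional mean of $\sum_pG_p$, given all draws and coins, is $Y/\bar\eta$. The vector $u=w_c-\Lambda Y/\sqrt d$ is a function of the draws and coins. By \eqref{e:score},
\[
|\E\langle u,\widetilde G\rangle|=|\E\langle u,Y/\bar\eta-S\rangle|\le C\|u\|_{L^2}\sqrt d/\eta.
\]
Now $\|u\|_{L^2}\le\|w_c-w^o\|_{L^2}+\Lambda\epsilon_L$. Choose $L$ large, and then the constant in the theorem small. The last two displays give $\E\langle w_c,\widetilde G\rangle\ge c\Lambda\sqrt d/\eta$. By Cauchy--Schwarz in \eqref{e:cov}, the disagreement averaged over the prior is at least
\[
c\Lambda^2/\eta^2\ge c\,m^2/K^2\ge c\min\{1,M/(K^2\rho)\}.
\]
This proves \eqref{e:dis}. \qed

\section{Proof of Theorem \ref{t:hyb}}\label{app:hyb}
Use the risks \eqref{e:quad}, for which \eqref{e:embed} holds with any budgets. Let $\widehat f$ be block $q$ of the estimate divided by $\Lambda$. It suffices to show that $\E\|\widehat f-f(Y)\|^2\ge c$ with $c$ independent of $L$ and $\kappa$, for then the MSE is at least $c\Lambda^2$. Let $\Sigma_j$ be the sum of the submissions of class $j$. Then $\widehat f$ is a function of $(T,\Sigma_0,\dots,\Sigma_q)$.

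(i) Take $\beta_j=D_j$ and $T'=(T,\Sigma_0)$. By Lemma \ref{l:info},
\begin{align*}
I(Y_0;T'\mid Y_1)&=I(Y_0;T\mid Y_1)\le Cd,\\
I(Y_1;T'\mid Y_0)&\le Cd^2+b\le Cd^2.
\end{align*}
By Lemma \ref{l:info}(b), $\E[\widehat f\mid Y,T']$ depends only on $(Y_0,T')$. Apply Jensen's inequality and Lemma \ref{l:cyl} with $T'$.

(ii) Let $R=\lfloor d/(2N^q)\rfloor$, so that $R\ge N$ and $R\ge d/(4N^q)$. Take $\beta_0=R$ and $\beta_j=R^2$ for $j\ge1$. Then $\Lambda^2\ge cN^{-q(2q+1)}r\tau^q$. Apply Lemma \ref{l:copy} with $N_0=R$ and $N_j=N$ for $j\ge1$. The total divergence is at most $CR^2N^q\le CdR$. Form the $F_j$ of Lemma \ref{l:vol} with $V=Z_0$ and $X_j^i=Y_j^i$. The $R'=RN^q$ columns of $F_q$ are the values of $f$ at the corners.

Given $(Z_{<q},T)$, the bracket in \eqref{e:polar} for $j=q$ has expected divergence at most $CdR$, by the chain rule and data processing. Its conditional differential entropy is therefore at least $-CdR$. By \eqref{e:polar} and Lemma \ref{l:vol},
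\begin{align}
&h(\sqrt dF_q\mid Z_{<q},T)\notag\\
&\quad\ge-CdR+\frac{dN}2\E\log\det(F_{q-1}^\tran F_{q-1})\ge-CdR'.\label{e:ent}
\end{align}

For each class $j$ and each choice of copies of $Y_{-j}$, draw $\Sigma_j$ independently from its conditional law. By Lemma \ref{l:info}(b), every corner then has the true joint law of $(Y,T,\Sigma)$. Corners that differ only in coordinate $j$ share the same $\Sigma_j$. So only $N^q+qRN^{q-1}\le(q+1)R'/N$ sums are drawn, and their total entropy is at most $(q+1)R'M\le CdR'$. Conditioning on them preserves \eqref{e:ent}, with a larger constant.

Together with $T$, these sums determine the matrix $\widehat F$ of estimates at all corners. The Gaussian maximum-entropy bound in dimension $dR'$ gives $\E|F_q-\widehat F|^2\ge cR'$. Every column has the law of $f(Y)-\widehat f$, so $\E\|f(Y)-\widehat f\|^2\ge c$. \qed

\end{document}
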